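# Minimax two-sample testing of intrinsic and extrinsic mean shapes with many landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines, up to constant factors, how far apart two mean shapes of planar $k$-ads must be for a nonparametric test to separate them, given $n$ observations from each population. The populations have tangent variance at most $v/k$ in each direction, and their Fréchet functions grow quadratically at a fixed, sufficiently small rate. We take $k$ large, $v$ small and $n\ge\sqrt k$. For extrinsic means the squared critical separation has the Euclidean order $v/(n\sqrt k)$. For intrinsic and partial Procrustes means it has order $v/(n\sqrt k)+\min(v/n,v^2/k)$. Thus for $n\ge k/v$, testing the equality of these means is, in the worst case, as hard as estimating them. The Euclidean order returns if the support stays a fixed distance from the cut locus of the mean.

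## Contents

1. Introduction
2. Fréchet means on the planar shape space
3. Extrinsic means and support conditions
4. Intrinsic and partial Procrustes means
5. Examples

## 1. Introduction

Whether two populations have the same mean shape is a basic question in morphometrics and medical imaging. On Kendall's space $\Sigma_2^k$ of shapes of $k$ planar landmarks [15], one must first choose a mean. The extrinsic mean comes from the Veronese–Whitney embedding, the intrinsic mean from the geodesic distance, and the partial Procrustes, or Ziezold, mean from the chordal distance between aligned preshapes.

Bhattacharya and Bhattacharya [4], building on Bhattacharya and Patrangenaru [6], gave nonparametric two-sample tests for the first two. Their intrinsic test needs a restriction on the support, which they took pains to weaken. In both of their examples the two statistics almost coincide. For fixed $k$, limit theorems have since been obtained under much weaker support conditions [5, 11], and the tests have been refined [19, 22]. This suggests that, when the means are unique and nondegenerate, the choice between them is largely one of convenience.

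Our aim is to show that with many landmarks the choice changes the minimax rate, and to find the rates. Let $X$ be the preshape of a random $k$-ad. We assume that the second largest eigenvalue of $EXX^*$ is at most $v/k$, so that the variation is at most of order $v$ and is spread over many directions. We also assume that the Fréchet function exceeds its minimum by at least $\gamma$ times the squared distance from the mean, where $\gamma>0$ is fixed and sufficiently small. For large $k$ and small $v$, the smallest squared distance between the means that can be detected uniformly has the following order (Theorems 3.1 and 4.1).

| Size of each sample | Extrinsic | Intrinsic or partial Procrustes |
|---|---|---|
| $\sqrt k\le n\le\sqrt k/v$ | $v/(n\sqrt k)$ | $v/(n\sqrt k)$ |
| $\sqrt k/v\le n\le k/v$ | $v/(n\sqrt k)$ | $v^2/k$ |
| $n\ge k/v$ | $v/(n\sqrt k)$ | $v/n$ |

All three means can be estimated with squared error of order $v/n$. In Euclidean space, testing is easier than estimation by the square root of the dimension [3, 9, 14], and the extrinsic mean keeps this advantage. In the last row the intrinsic mean loses all of it, without even a logarithmic saving. Detecting a small difference of intrinsic means therefore takes, in the worst case, about $\sqrt k$ times as many observations as detecting an equal difference of extrinsic means.

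We prove this for every loss that is a $C^3$ decreasing function of the cosine of the geodesic distance and is quadratic near zero distance. Only the two columns of the table occur. The second occurs exactly when the loss has a corner at the cut locus. If the support stays a fixed distance from the cut locus of the mean, every such loss has the Euclidean rate. So support conditions such as the one in [4] affect what any test can achieve.

The gap does not rest on a poorly conditioned Fréchet function. For $n\ge k(\log k)^2/v$ it persists, up to logarithms, when the Hessian is nearly $2I$ throughout a fixed ball about the mean. In that class the one-sample problem can still be solved at the Euclidean rate (Theorem 4.4).

Known difficulties with Fréchet means come from a degenerate Hessian [10] or from near nonuniqueness, as in the estimation lower bound of Hundrieser, Eltzner and Huckemann [13]. Our growth assumption excludes both. It is the usual variance inequality, under which rates of estimation are given in [2, 21]. Huckemann [12] compares the different mean shapes for concentrated data. The closest analogues of our lower bounds are Euclidean results on nonsmooth functionals and composite hypotheses, where testing is as hard as estimation up to logarithms [7, 8, 16]. We know of no earlier separation of minimax testing rates between intrinsic and extrinsic means.

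The upper bounds use standard methods. The main work is the lower bound. A small mass near the cut locus adds concave terms to the Fréchet function. We arrange these terms so that the mean solves a system of parity equations on an expander graph, whose right-hand sides are carried by the location of the remaining mass. Expansion makes the solution unique and stable. Large girth makes it impossible to tell from the samples whether two systems have the same solution. Parity systems on expanders are a familiar source of hard instances in complexity theory [23], and the erasure argument we use is an elementary form of information percolation [1, 20].

Two remarks on scope are in order. First, the null hypothesis is equality of the chosen means, and the two populations may differ in other respects. Second, the results concern the worst case, the constants are not optimized, and the tests use the value of $v$.

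## 2. Fréchet means on the planar shape space

Put $N=k-2$ and identify $\Sigma_2^k$ with $\mathbb CP^N$. We represent a shape by a unit vector in $\mathbb C^{N+1}$, defined up to a phase. The geodesic distance is $d(p,x)=\arccos|p^*x|$, and the cut locus of $p$ is $\{x:p^*x=0\}$. Complex vector spaces carry the real inner product $\langle x,y\rangle=\operatorname{Re}x^*y$.

### 2.1. Losses, populations and tests

**Definition 2.1.** A *loss* is a strictly decreasing function $L\in C^3[0,1]$ with $L(1)=0$ and $L'(1)=-2$. We write $\kappa=-L'(0)\ge0$. The *Fréchet function* of a distribution $Q$ is
$$F(p)=\int L(|p^*x|)\,Q(dx).$$

The intrinsic, partial Procrustes and extrinsic means minimize $F$ for $L(r)=\arccos^2r$, $2(1-r)$ and $1-r^2$, respectively. For every loss,
$$ct^2\le L(\cos t)\le Ct^2,\qquad L(\cos t)=t^2+O(t^4),\qquad 0\le t\le\pi/2. \tag{2.1}$$
Taylor's formula at $0$ also gives
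$$L(|\zeta|)=L(0)-\kappa|\zeta|+M(\zeta),\qquad \zeta\in\mathbb C,\ |\zeta|\le1, \tag{2.2}$$
where $M$ has a Lipschitz Hessian and $\nabla M(0)=0$.

**Definition 2.2.** The class $\mathcal Q=\mathcal Q(k,v,\gamma)$ consists of the distributions $Q$ such that

(i) the second largest eigenvalue of $\int xx^*Q(dx)$ is at most $v/k$;

(ii) there is a point $\mu=\mu(Q)$ with $F(p)-F(\mu)\ge\gamma\,d^2(p,\mu)$ for all $p$.

For $0<\delta\le\pi/4$, the subclass $\mathcal Q_\delta$ consists of those $Q$ supported in $\{x:d(x,\mu)\le\pi/2-\delta\}$.

**Definition 2.3.** Suppose independent samples of size $n$ are drawn from $Q_1$ and $Q_2$, both in a class $\mathcal C\subset\mathcal Q$. The *critical separation* $s_n(\mathcal C)$ is the infimum of the $s>0$ for which some test $\psi$ satisfies
$$\sup_{\mu(Q_1)=\mu(Q_2)}E\psi+\sup_{d(\mu(Q_1),\mu(Q_2))\ge s}E(1-\psi)\le\frac12 .$$

Throughout we assume
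$$k\ge k_0,\qquad 0<v\le v_0,\qquad n\ge\sqrt k, \tag{2.3}$$
and we put
$$s_0=\Big(\frac{v}{n\sqrt k}\Big)^{1/2}.$$
The positive constants $k_0,v_0,c,C$, and those implied by $O$ and $\asymp$, may depend on $L,\gamma,\delta$. They never depend on $k,n,v$. The symbol $O_P$ is uniform over the class and the range (2.3). Derivatives are measured in operator norm.

### 2.2. The population mean and the sample mean

Let $\mu_E$ be the leading eigenvector of $EXX^*$. This is the extrinsic mean. By (i), $E\sin^2d(X,\mu_E)\le v$. For $v\le1/4$ the gap below the largest eigenvalue is at least $1/2$. So the extrinsic Fréchet function $F_E(p)=1-E|p^*X|^2$ satisfies
$$F_E(p)-F_E(\mu_E)\ge\tfrac12\sin^2d(p,\mu_E). \tag{2.4}$$
In particular, for the extrinsic loss (i) implies (ii) with $\gamma=2/\pi^2$.

**Proposition 2.1.** *If $Q\in\mathcal Q$, then $d(\mu,\mu_E)\le Cv/\sqrt k$. Moreover,*
$$E|w^*X|^2\le Cv/k\quad\text{for every unit vector }w\text{ with }w^*\mu=0. \tag{2.5}$$

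*Proof.* Put $s=d(\mu,\mu_E)$. The triangle inequality, (2.1) and $F(\mu)\le F(\mu_E)$ give $s^2\le CF(\mu_E)\le Cv$.

Choose phases so that $\mu=\mu_E\cos s+u\sin s$, where $u$ is a unit vector with $u^*\mu_E=0$. The function $D(r)=L(r)-(1-r^2)$ satisfies $|D'(r)|\le C(1-r)$. By (2.4), $F(\mu)\le F(\mu_E)$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\tfrac12\sin^2s&\le E\big[D(|\mu_E^*X|)-D(|\mu^*X|)\big]\\
&\le CE\big[(d^2(X,\mu_E)+s^2)(s^2+s|u^*X|)\big]\\
&\le Cvs^2+Cs\sqrt v\sqrt{v/k}.
\end{aligned}
$$
For small $v_0$ the first term is absorbed on the left, which proves the first claim. Finally,
$$E|w^*X|^2\le v/k+|w^*\mu_E|^2\le v/k+s^2.\qquad\square$$

Let $F_n$ be the sample Fréchet function and $\mu_n$ a measurable minimizer of it.

**Proposition 2.2.** *Uniformly over $\mathcal Q$, $d(\mu_n,\mu)=O_P(\sqrt{v/n})$.*

*Proof.* We use Maurer's contraction inequality [18]. It states that if real functions $f_i$ and $\mathbb R^2$-valued functions $g_i$ satisfy $|f_i(p)-f_i(p')|\le|g_i(p)-g_i(p')|$, then
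$$E\sup_p\sum_i\epsilon_if_i(p)\le\sqrt2\,E\sup_p\sum_{i,j}\epsilon_{ij}g_{ij}(p)$$
for independent uniform signs $\epsilon_i,\epsilon_{ij}$.

Write $p=\mu\cos t+w\sin t$ with $|w|=1$ and $w^*\mu=0$. Apply symmetrization, and then this inequality with $g_i(p)=C(p-\mu)^*X_i$. Summing (2.5) over a basis gives $E\sin^2d(X,\mu)\le Cv$. Hence
$$E\sup_{d(p,\mu)\le s}\big[(F-F_n)(p)-(F-F_n)(\mu)\big]\le\frac{C(s^2+s\sqrt v)}{\sqrt n}. \tag{2.6}$$

As in the previous proof, $d^2(\mu_n,\mu)\le CF_n(\mu)$, and the right side has expectation at most $Cv$. So $d(\mu_n,\mu)\le K\sqrt v$ except with probability $C/K^2$, for any $K\ge1$.

If $s/2<d(\mu_n,\mu)\le s$, then by (ii) the supremum in (2.6) is at least $\gamma s^2/4$. For $s\le2K\sqrt v$ this has probability at most $CK\sqrt v/(s\sqrt n)$. Summing over dyadic $s$ gives
$$P\big(d(\mu_n,\mu)>t\sqrt{v/n}\big)\le C/K^2+CK/t.$$
Choose first $K$ and then $t$ large. $\square$

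### 2.3. Distributions with a prescribed Fréchet function

All our lower bounds use one construction. We identify $x\in\mathbb C^N$ with the shape of $(1,x)$. In this chart $d(x,y)\le|x-y|$, and $d(x,y)\ge|x-y|/2$ on a fixed ball about $0$.

Let $\nu$ be a finite measure on pairs $(u,t)$, where $u$ is a unit vector in $\mathbb C^N$ and $t\in\mathbb C$, $|t|\le1$. If $\kappa=0$, only $\nu=0$ is allowed. For $a\in\mathbb C^N$ define
$$\Gamma(x)=\int|u^*x-t|\,d\nu,\qquad \Phi_a(x)=|x-a|^2-\Gamma(x). \tag{2.7}$$

The next result makes the minimizer of $\Phi_a$ an exact Fréchet mean. It also reduces the sample to a noisy observation of $a$.

**Proposition 2.3.** *Fix $\gamma_1>0$. There are $\gamma_0,\varepsilon,v_0,C>0$, depending only on $L$ and $\gamma_1$, and a number $\omega\asymp\sqrt{v/(nk)}$, depending only on $L,k,n,v$, with the following property. Suppose that*

(a) *$\int|w^*u|^2d\nu\le\varepsilon v/k$ for every unit vector $w$;*

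(b) *$|a|\le R$, $|x_0|\le R$ and $\Gamma(x_0)\le R^2$, where $R^2\le\varepsilon v/k$;*

(c) *$\Phi_a(x)-\Phi_a(x_0)\ge\gamma_1|x-x_0|^2$ for all $x$.*

*Then there is $Q\in\mathcal Q(k,v,\gamma_0)$ with mean exactly $x_0$. The law of a sample of size $n$ from $Q$ is within total variation distance $CR^2/\omega$ of a randomization of $a+\omega\xi$. Here $\xi$ is standard Gaussian in $\mathbb R^{2N}$, and the randomization does not depend on $a$ or $x_0$. If $\nu=0$, then $Q$ is supported within distance $\pi/4$ of $x_0$.*

*Proof.* **The concentrated part.** Put $\sigma^2=v/8$ and $\Psi(y)=y/\sqrt{1+16|y|^2}$. Let $G$ be a centered Gaussian vector in $\mathbb R^{2N}$ with covariance $I/(2N)$. Let $P_\theta$ be the law of the shape $\Psi(\theta+\sigma G)$. Its Fréchet function is
$$B(x,\theta)=EB_0(x,\theta+\sigma G),\qquad
B_0(x,y)=L\bigg(\frac{|1+x^*\Psi(y)|}{\sqrt{(1+|x|^2)(1+|\Psi(y)|^2)}}\bigg).$$
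For $|x|\le1$ we have $|1+x^*\Psi(y)|\ge3/4$. So the derivatives of $B_0$ and $B$ up to order three are bounded there, independently of $N$.

The function $B$ is unchanged when the same unitary map, or complex conjugation, is applied to both arguments. Its second order Taylor polynomial at the origin is therefore
$$\text{const}+\alpha|x|^2-2\beta\langle x,\theta\rangle+\beta'|\theta|^2 .$$
That of $B_0$ is $|x-y|^2$, so $\alpha,\beta=1+O(\sqrt v)$. Consequently
$$
\begin{aligned}
\nabla_xB&=2\alpha x-2\beta\theta+O(|x|^2+|\theta|^2),\\
\nabla_x^2B&=2\alpha I+O(|x|+|\theta|),\\
\nabla_\theta\nabla_xB&=-2\beta I+O(|x|+|\theta|).
\end{aligned}\tag{2.8}
$$

**The remaining mass.** Summing (a) over a basis shows that $\nu$ has mass at most $\varepsilon v$. Let $\nu'$ be the image of $\kappa^{-1}\sqrt{1+|t|^2}\,\nu$ under the map taking $(u,t)$ to the shape of $(-\bar t,u)$. If $\nu=0$, put $\nu'=0$. Define
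$$Q=Z^{-1}(\alpha^{-1}P_\theta+\nu'),$$
where $Z=1+O(\sqrt v)$ is the normalizing constant. It does not depend on $\theta$.

The cosine of the distance from $x$ to the shape of $(-\bar t,u)$ is the modulus of
$$\zeta=\frac{u^*x-t}{\sqrt{(1+|t|^2)(1+|x|^2)}}.$$
Put $q(x)=1-(1+|x|^2)^{-1/2}$ and $S(x)=\int M(\zeta)\,d\nu'$. By (2.2),
$$ZF=\text{const}+\Phi_a+U,\qquad U(x)=\alpha^{-1}B(x,\theta)-|x-a|^2+q(x)\Gamma(x)+S(x). \tag{2.9}$$
On $|x|\le1$ we have $|\nabla S|\le C\Gamma$ and $\|\nabla^2S\|\le Cv$.

**Choice of $\theta$.** By (c), the convex function $\Gamma$ is touched from above at $x_0$ by a smooth function. Hence it is differentiable there, with $|\nabla\Gamma(x_0)|\le\varepsilon v$. For $|\theta|\le2R$, (b) and (2.8) give
$$\nabla U(x_0)=2a-2(\beta/\alpha)\theta+O(R^2).$$
The map $\theta\mapsto\theta+\frac{\alpha}{2\beta}\nabla U(x_0)$ thus sends the ball $|\theta|\le2R$ into itself. Its derivative is $O(R)$, so it has a fixed point. We use this $\theta$, for which
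$$\nabla U(x_0)=0,\qquad |(\beta/\alpha)\theta-a|\le CR^2. \tag{2.10}$$

**Membership in $\mathcal Q$.** Let $w$ be a unit vector of $\mathbb C^{N+1}$ with first coordinate zero. For small $\varepsilon$,
$$E|w^*X|^2\le|\theta|^2+\sigma^2/N+C\varepsilon v/k\le v/k.$$
The min–max principle gives (i). Summing over a basis also gives $Ed^2(X,0)\le Cv$.

Since $q\ge0$ and $\Gamma$ is convex,
$$q(x)\Gamma(x)\ge q(x)\big[\Gamma(x_0)+\langle\nabla\Gamma(x_0),x-x_0\rangle\big].$$
The two sides agree to first order at $x_0$, and the right side has Hessian $O(v)$ on $|x|\le1$. Together with (2.8) and (2.10), this gives
$$U(x)-U(x_0)\ge-C(r+\sqrt v)|x-x_0|^2\qquad(|x|\le r\le1).$$
Fix $r$ small and then $v_0$ small. By (c) and (2.9), $F(x)-F(x_0)\ge(\gamma_1/4)\,d^2(x,x_0)$ for $|x|\le r$.

Every other shape $p$ has $d(p,0)\ge\arctan r$. By (2.1) and the triangle inequality, $F(p)\ge c\,d^2(p,0)-Cv$, while $F(x_0)\le Cv$. Decreasing $v_0$ gives (ii) for these $p$ as well. When $\nu=0$, the support assertion follows from $|\Psi|<1/4$.

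**The sample.** A sample from $Q$ can be generated from $n$ independent copies of $\theta+\sigma G$. Apply $\Psi$ to each copy, and with a fixed probability replace it by a draw from the normalized $\nu'$. By sufficiency, these copies can in turn be generated from their average.

Multiplied by $\beta/\alpha$, the average has the law of $(\beta/\alpha)\theta+\omega\xi$, where $\omega=(\beta/\alpha)\sigma/\sqrt{2Nn}$. By (2.10), this law is within $CR^2/\omega$ of that of $a+\omega\xi$. $\square$

We apply the proposition only with absolute constants $\gamma_1$. From now on $\gamma_0=\gamma_0(L)$ denotes the smallest of the resulting constants.

## 3. Extrinsic means and support conditions

**Theorem 3.1.** *Let $L$ be a loss, $0<\gamma\le\gamma_0$ and $0<\delta\le\pi/4$. In the range (2.3):*

(a) *if $\kappa=0$, then $s_n(\mathcal Q)^2\asymp v/(n\sqrt k)$;*

(b) *for every $\kappa$, $s_n(\mathcal Q_\delta)^2\asymp v/(n\sqrt k)$.*

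*The upper bounds hold for every fixed $\gamma>0$.*

*Proof.* **Expansion of the sample mean.** For $x$ with $x^*\mu=0$, put
$$f(x,X)=L\big(|(\mu+x)^*X|/\sqrt{1+|x|^2}\big).$$
In both cases $f(\cdot,X)$ has a uniformly Lipschitz Hessian on a fixed ball about $0$. In (a) this follows from (2.2). In (b), the argument of $L$ is at least $\sin(\delta/2)$ when $|x|\le\delta/2$.

The Hessian at $0$ is a bounded multiple of $I$ plus a bounded operator of rank at most two. Let $\Lambda$ be its expectation and $\Lambda_n$ its sample average. Estimating the low rank part in Hilbert–Schmidt norm gives $E\|\Lambda_n-\Lambda\|\le C/\sqrt n$. By (ii), $\Lambda\ge2\gamma I$.

The gradient $\nabla f(0,X)$ has mean zero and satisfies $|\langle\nabla f(0,X),w\rangle|\le C|w^*X|$. By (2.5), its covariance has norm at most $Cv/k$.

Let $x_n$ be the coordinate of $\mu_n$. By Proposition 2.2, $|x_n|=O_P(\sqrt{v/n})$. Expanding the first order condition at $x_n$ gives
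$$x_n=-\Lambda^{-1}\frac1n\sum_i\nabla f(0,X_i)+O_P(\sqrt v/n).$$
The remainder is $O_P(s_0)$ because $n\ge\sqrt k$. In Hilbert–Schmidt norm,
$$\mu_n\mu_n^*-\mu\mu^*=x_n\mu^*+\mu x_n^*+O(|x_n|^2).$$

**The test.** Divide each sample into two halves. For $j=1,2$, let $D_j$ be the difference between the matrices $\mu_n\mu_n^*$ computed from the $j$th halves of the two samples. Put $T=\operatorname{Trace}D_1D_2$.

Let $\Delta=\mu_1\mu_1^*-\mu_2\mu_2^*$, where $\mu_l=\mu(Q_l)$. Its Hilbert–Schmidt norm is $|\Delta|=\sqrt2\sin d(\mu_1,\mu_2)$. We have shown that
$$D_j=\Delta+Y_j+R_j,$$
where $|R_j|=O_P(s_0)$ and $Y_j$ is centered. The covariance of $Y_j$ has norm at most $Cv/(nk)$ and trace at most $Cv/n$. The pairs $(Y_1,R_1)$ and $(Y_2,R_2)$ are independent. Therefore
$$E\langle Y_1,Y_2\rangle^2\le Cs_0^4,\qquad E\langle\Delta,Y_j\rangle^2\le Cs_0^2|\Delta|^2 .$$
Conditioning on $R_2$ gives $\langle Y_1,R_2\rangle=O_P(s_0^2)$, and likewise with the indices exchanged. Hence
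$$T=|\Delta|^2+O_P\big(s_0|\Delta|+s_0^2\big). \tag{3.1}$$
Rejecting when $T>Ks_0^2$, for a large constant $K$, proves the upper bounds.

**The lower bound.** Use Proposition 2.3 with $\nu=0$ and $x_0=a$. The first population has $a=0$. The second has $a=0$ under the null hypothesis. Under the alternative its $a$ is uniform on $\{-\tau,\tau\}^N$, where $\tau=\varepsilon_1\omega N^{-1/4}$ and $\varepsilon_1$ is a small constant.

With $R^2=N\tau^2\asymp\varepsilon_1^2s_0^2$, the hypotheses of the proposition hold, and $R^2/\omega\le C\varepsilon_1^2$. The $\chi^2$ divergence of the Gaussian mixture from the null Gaussian is
$$\cosh(\tau^2/\omega^2)^N-1\le e^{\varepsilon_1^4/2}-1.$$
For small $\varepsilon_1$ the two laws of the data are thus at total variation distance less than $1/2$. Under the alternative the means are at least $cs_0$ apart. $\square$

## 4. Intrinsic and partial Procrustes means

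**Theorem 4.1.** *Let $L$ be a loss with $\kappa>0$, and let $0<\gamma\le\gamma_0$. In the range (2.3),*
$$s_n(\mathcal Q)^2\asymp\frac{v}{n\sqrt k}+\min\Big(\frac vn,\frac{v^2}k\Big). \tag{4.1}$$

For the upper bound we have two tests. By Proposition 2.2, comparing the two sample means detects a separation of $C\sqrt{v/n}$.

The second test uses the statistic $T$ for the extrinsic loss, to which (3.1) applies by (2.4). By Proposition 2.1, the distance between the extrinsic means differs from $d(\mu_1,\mu_2)$ by at most $Cv/\sqrt k$. Rejecting when $T>K(s_0+v/\sqrt k)^2$ therefore detects a separation of $C(s_0+v/\sqrt k)$. The better of the two tests gives the upper bound in (4.1).

Theorem 3.1(b) gives $s_n(\mathcal Q)\ge cs_0$. The next two subsections prove the remaining bound,
$$s_n(\mathcal Q)^2\ge c\min(v/n,v^2/k). \tag{4.2}$$

### 4.1. Means that solve parity equations

For $\zeta\in\mathbb C$, let
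$$
\begin{aligned}
W(\zeta)&=\tfrac12\big(|\zeta-i|-\sqrt2\big)^2+\tfrac12\big(|\zeta+i|-\sqrt2\big)^2\\
&=|\zeta|^2+3-\sqrt2\big(|\zeta-i|+|\zeta+i|\big).
\end{aligned}\tag{4.3}
$$
The circles $|\zeta\mp i|=\sqrt2$ meet transversally at $1$ and $-1$, and $W$ grows quadratically at infinity. Hence $W(\zeta)\ge c\operatorname{dist}^2(\zeta,\{-1,1\})$.

Let $\mathcal T=\{y\in\{-1,1\}^3:y_1y_2y_3=1\}$. For $z\in\mathbb C^3$ define
$$J(z)=\sum_{y\in\mathcal T}W\big((y^*z-1)/2\big).$$
Since $\sum_{\mathcal T}y=0$ and $\sum_{\mathcal T}yy^*=4I$,
$$J(z)=|z|^2+13-\frac1{\sqrt2}\sum_{y\in\mathcal T}\sum_{\pm}|y^*z-1\pm2i|. \tag{4.4}$$

At a zero of $J$, each of the four numbers $y^*z$ is $3$ or $-1$. They sum to zero, so exactly one equals $3$. Thus the zeros of $J$ are exactly the points of $\mathcal T$. They are nondegenerate, by the bound on $W$ and $\sum yy^*=4I$. Also $J$ grows quadratically at infinity. Therefore
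$$J(z)\ge c\operatorname{dist}^2(z,\mathcal T). \tag{4.5}$$

**The graph.** We use the theorem of Lubotzky, Phillips and Sarnak [17]. For every large prime $q\equiv1\pmod4$, it provides a connected $30$-regular graph on $h=q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its second largest adjacency eigenvalue is at most $2\sqrt{29}$, and its girth is at least $2\log_{29}q\ge\frac23\log_{29}h$. By the prime number theorem for arithmetic progressions, we can choose $q$ so that $cN\le h\le N/16$.

By Petersen's theorem the graph splits into $2$-factors. Orient four of them to obtain permutations $\pi_1,\dots,\pi_4$ of the vertices. Let $\mathcal E$ be the set of the remaining $11h$ edges. Removing an $8$-regular subgraph lowers the Laplacian spectral gap by at most $16$, and $30-2\sqrt{29}-16>3$. So for every vertex set $A$,
$$\#\{\text{edges of }\mathcal E\text{ leaving }A\}\ge3|A|(h-|A|)/h. \tag{4.6}$$

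**The coordinates.** Name $16h$ of the coordinates of $z\in\mathbb C^N$ as follows. For each vertex $j$ there are five coordinates $b_j,c_j^1,c_j^2,f_j^1,f_j^2$. For each edge $\{i,j\}\in\mathcal E$ there is one coordinate $e_{ij}$. Call the $b$ and $c$ coordinates *hidden*. Call all the others, including the unnamed ones, *visible*.

A *gate* is a triple of coordinates. It is *satisfied* when its value lies in $\mathcal T$. Both populations use the gates
$$(b_i,b_j,e_{ij}),\qquad(b_{\pi_1j},b_{\pi_2j},c_j^1),\qquad(b_{\pi_3j},b_{\pi_4j},c_j^2).$$
Population $l$, for $l=1,2$, also uses the gates $(c_j^l,b_j,f_j^l)$.

Let $m_i^l$ be the number of gates of population $l$ containing coordinate $i$. Then $1\le m_i^l\le27$ for hidden coordinates, and $m_i^l\le1$ for visible ones.

Given $b\in\{-1,1\}^h$ and a sign $\chi$, put
$$
\begin{gathered}
e_{ij}=b_ib_j,\qquad c_j^1=b_{\pi_1j}b_{\pi_2j},\qquad c_j^2=b_{\pi_3j}b_{\pi_4j},\\
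f_j^1=b_jc_j^1,\qquad f_j^2=\chi\,b_jc_j^2 .
\end{gathered}\tag{4.7}
$$
Define
$$z^1=(b,c,e,f),\qquad z^2=(\chi b,c,e,f),$$
with all unnamed coordinates zero. Then $z^l$ satisfies every gate of population $l$. The two vectors coincide if $\chi=1$, and are at distance $2\sqrt h$ if $\chi=-1$.

Finally, set
$$H_l(z)=\sum_{\text{gates }g\text{ of }l}J(z_g)+\sum_{i\text{ hidden}}(27-m_i^l)W(z_i)+\sum_{i\text{ visible}}(27-m_i^l)|z_i-z_i^l|^2 .$$
Clearly $H_l(z^l)=0$.

**Lemma 4.2.** *There is an absolute constant $c>0$ such that $H_l(z)\ge c|z-z^l|^2$ for all $z\in\mathbb C^N$.*

*Proof.* Form $\hat z$ by rounding each hidden coordinate of $z$ to a nearest sign and replacing each visible coordinate by its value in $z^l$. Every hidden coordinate lies in a gate, so (4.5) gives $|z-\hat z|^2\le CH_l(z)$.

Let $V$ be the number of gates of population $l$ that $\hat z$ violates. For each such gate,
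$$2=\operatorname{dist}(\hat z_g,\mathcal T)\le\operatorname{dist}(z_g,\mathcal T)+|z_g-\hat z_g|.$$
Squaring and summing gives $V\le CH_l(z)$.

Let $A$ be the set of vertices whose $b$ coordinates in $\hat z$ and $z^l$ differ. We claim that $V\ge|A|/2$.

If $|A|\le5h/6$, the claim follows from (4.6), since each edge of $\mathcal E$ leaving $A$ gives a violated gate.

If $|A|>5h/6$, at least $h/2$ vertices $j$ have all of $j,\pi_{2l-1}j,\pi_{2l}j$ in $A$. For such a $j$, the product of these three $b$ coordinates has the wrong sign. So one of the two gates containing $c_j^l$ is violated. Thus $V\ge h/2$, and the claim follows.

A $c$ coordinate of $\hat z$ can differ from that of $z^l$ only if its defining gate is violated or involves a vertex of $A$. There are at most $V+4|A|$ such coordinates. Hence $|\hat z-z^l|^2\le CV$, which completes the proof. $\square$

The weights in $H_l$ were chosen so that its quadratic part is $27|z|^2$. By (4.3) and (4.4), for $\tau>0$,
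$$\frac{\tau^2}{27}H_l(x/\tau)=|x-a^l|^2-\Gamma_l(x)+\text{const}, \tag{4.8}$$
where
$$a_i^l=\begin{cases}\tau(1-m_i^l/27)\,z_i^l,&i\text{ visible},\\0,&i\text{ hidden}.\end{cases} \tag{4.9}$$

The function $\Gamma_l$ has the form (2.7) for an atomic measure $\nu_l$ that *does not depend on $b$ or $\chi$*. Each atom $(u,t)$ has mass at most $C\tau$ and $|t|\le C\tau$, and $u$ has at most three nonzero entries. Each coordinate occurs in a bounded number of atoms. Hence, for unit vectors $w$,
$$\int|w^*u|^2d\nu_l\le C\tau,\qquad\Gamma_l(\tau z^l)\le Ck\tau^2 .$$

Choose
$$\tau=\varepsilon_1\min(\omega,v/k),\qquad R=C\tau\sqrt k,$$
where $\varepsilon_1$ is a small constant. By Lemma 4.2, Proposition 2.3 applies with $x_0=\tau z^l$. It gives $Q_1,Q_2\in\mathcal Q$ with means $\tau z^1$ and $\tau z^2$.

If $\chi=1$, these means are equal. If $\chi=-1$, their squared distance is at least
$$\tau^2h\ge c\min(v/n,v^2/k). \tag{4.10}$$
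The total variation error in Proposition 2.3 is at most $CR^2/\omega\le C\varepsilon_1^2v$.

### 4.2. The two hypotheses cannot be distinguished

**Lemma 4.3.** *Suppose that, given a family of signs, the observations are independent and the $i$th has law $P_i^+$ or $P_i^-$ according to the $i$th sign. Let $\eta_i$ be the total variation distance between these two laws. Then the observations are a randomization of the experiment that discloses the $i$th sign with probability $\eta_i$, independently for each $i$ and independently of the signs.*

*Proof.* Write $P_i^\pm=(1-\eta_i)P_i^0+\eta_i\tilde P_i^\pm$, where the first term is the common part $P_i^+\wedge P_i^-$. Draw from $\tilde P_i^\pm$ when the sign is disclosed, and from $P_i^0$ otherwise. $\square$

*Proof of (4.2).* Let $b$ be uniform on $\{-1,1\}^h$. By Proposition 2.3, it suffices to show that the laws of
$$(a^1+\omega\xi_1,\ a^2+\omega\xi_2)$$
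under $\chi=1$ and $\chi=-1$ are close in total variation.

By (4.9), these observations depend only on the signs $e$ and $f$. Each sign affects one coordinate in each vector, through a mean of modulus at most $\tau$. Lemma 4.3 therefore applies with $\eta_i\le2\tau/\omega\le2\varepsilon_1$.

By (4.7), each of these signs is $\prod_{j\in B}b_j$, possibly multiplied by $\chi$. The set $B$ is an edge of $\mathcal E$ or a triple $\{j,\pi_{2l-1}j,\pi_{2l}j\}$. Suppose the indicator vectors of the disclosed sets are linearly independent over $\mathbb F_2$. Then the disclosed signs are independent and uniform, whatever the value of $\chi$. So the total variation distance is at most the probability of a linear dependence.

A dependence is a nonempty family of disclosed sets that covers each vertex an even number of times. Assign to an edge of $\mathcal E$ that edge itself. Assign to a triple the two edges $\{j,\pi_{2l-1}j\}$ and $\{j,\pi_{2l}j\}$. Different sets receive different edges.

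In the union of the edges assigned to a dependent family, every vertex that occurs has degree at least two. This union therefore contains a cycle. By the girth bound, it contains a path of $\ell=\lceil\frac12\log_{29}h\rceil$ edges when $h$ is large.

There are at most $h\,30^\ell$ such paths in the graph, and each requires at least $\ell/2$ specified disclosures. Since $h\le29^{2\ell}$, the probability of a dependence is at most
$$h\,30^\ell(2\varepsilon_1)^{\ell/2}\le\big(29^2\cdot30\sqrt{2\varepsilon_1}\big)^\ell .$$
For small $\varepsilon_1$, this bound and the two errors from Proposition 2.3 sum to less than $1/2$. Together with (4.10), this proves (4.2) and Theorem 4.1. $\square$

**Remark 4.1.** For $n\ge k/v$, the theorem and Proposition 2.2 show that comparing the two sample means directly is rate optimal. They also show that $\sqrt{v/n}$ is the minimax rate, in probability, for estimating either $\mu$ or the single number $d(\mu_1,\mu_2)$. A better estimator of either would give a better test.

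**Remark 4.2.** Each distribution in the construction is regular in the classical sense. Its mean and the vectors $u$ are real, while the numbers $t$ are not. Its compact support therefore misses the cut locus of the mean, and its Hessian there is at least $2\gamma_0I$. The usual central limit theorem [4, Theorem 2.3] holds for each one.

### 4.3. Nearly Euclidean Fréchet functions

The preceding construction needs a small growth constant. At the cost of logarithmic factors, we can instead make $F$ almost Euclidean near the mean.

Let $\mathcal Q^*(\delta,r)$ consist of the $Q\in\mathcal Q(k,v,\gamma_0)$ whose Fréchet function is $C^2$ on the closed geodesic ball of radius $r$ about $\mu$, with
$$(2-\delta)I\le\operatorname{Hess}F\le(2+\delta)I$$
throughout that ball.

**Theorem 4.4.** *Let $\kappa>0$ and $0<\delta<1$. There is $r=r(L,\delta)>0$ such that, in the range (2.3):*

(a) *if $n\ge k(\log k)^2/v$, then*
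$$\frac{cv}{n\log k\,(\log\log k)^2}\le s_n\big(\mathcal Q^*(\delta,r)\big)^2\le\frac{Cv}n;$$

(b) *for any given shape $p$, one sample from $Q\in\mathcal Q^*(\delta,r)$ suffices to test $\mu=p$ against $d^2(\mu,p)\ge Cv/(n\sqrt k)$, with the two maximal error probabilities summing to at most $1/2$.*

*Proof.* (a) The upper bound follows from Proposition 2.2. For the lower bound, put $\ell=\lceil\log_2k\rceil$.

**A convex function with alternating slopes.** Let $\varphi$ be a smooth radial probability density on $\mathbb C$, supported in $|t|\le1/10$. Consider
$$g(\zeta)=\sum_{j=0}^{\ell-1}w_j\int|\zeta-j-\tfrac12-t|\,\varphi(t)\,dt .$$
On the real line its gradient is real, and we denote it by $g'$. Given $A>0$, we claim that weights $w_j\in[0,A]$ can be chosen so that
$$g'(y)=\text{const}+A\big(y+(-1)^y/10\big),\qquad y=0,1,\dots,\ell. \tag{4.11}$$

To see this, let $\psi$ be the derivative of $s\mapsto\int|s-t|\varphi(t)dt$ on $\mathbb R$. It is odd, increases from $-1$ to $1$, and satisfies $\psi(1/2)\ge\sqrt{0.96}$. We have
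$$g'(y+1)-g'(y)=\sum_jw_j\big[\psi(y-j+\tfrac12)-\psi(y-j-\tfrac12)\big].$$
The matrix of this $\ell\times\ell$ system differs from $2I$ by less than $0.1$ in the maximum row sum norm. The increments required by (4.11) lie in $[0.8A,1.2A]$. The Neumann series thus gives a solution in $[0,A]^\ell$, as claimed.

The function $g$ is smooth and convex. The Laplacian of $|\zeta|$ is $1/|\zeta|$, so that of $g$ is at most $CA\log\ell$. Taking $A=c\delta/\log\ell$ gives $0\le\nabla^2g\le(\delta/2)I$.

**The populations.** Let $\tau=\varepsilon_1\omega/\sqrt\ell$, where $\varepsilon_1\le1/4$ is a small constant. Use
$$\Gamma_1=0,\qquad\Gamma_2(x)=\tau^2\sum_{j=1}^Ng(x_j/\tau).$$
Both have the form (2.7). The corresponding functions $\Phi_a$ have Hessians between $(2-\delta/2)I$ and $2I$. So their minimizers satisfy hypothesis (c) of Proposition 2.3 with $\gamma_1=1/2$.

Let $y_1,\dots,y_N$ be independent, each a sum of $\ell$ independent fair bits. By (4.11),
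$$y_j-\tfrac12g'(y_j)=c_1+(1-A/2)y_j-A(-1)^{y_j}/20,$$
where $c_1$ is a constant with $|c_1|\le C\ell$. For a sign $\chi$, put
$$a_j^1=\tau y_j,\qquad a_j^2=\tau\big[c_1+(1-A/2)y_j-\chi A(-1)^{y_j}/20\big].$$
The first function $\Phi$ is minimized at $\tau y$. If $\chi=1$, so is the second. If $\chi=-1$, the gradient of the second at $\tau y$ has length $\tau A\sqrt N/5$. Its minimizer is then at a squared distance from $\tau y$ of order
$$\tau^2A^2N\asymp\frac{v}{n\ell(\log\ell)^2}. \tag{4.12}$$

Take $R=C\tau\ell\sqrt k$. The measure defining $\Gamma_2$ puts mass at most $A\ell\tau$ on each coordinate direction, and $|t|\le\tau\ell$ on its support. Our assumption on $n$ gives $\omega\le Cv/(k\ell)$. It follows that hypotheses (a) and (b) of Proposition 2.3 hold for small $\varepsilon_1$, and that $R^2/\omega\le C\varepsilon_1^2v$.

The resulting distributions lie in $\mathcal Q^*(\delta,r)$. Indeed, in (2.9) we now have $\|\nabla^2U\|\le C(r+\sqrt v)$ on $|x|\le2r$. On this ball the metric tensor is $I+O(r^2)$ and the Christoffel form is $O(r)$, uniformly in $N$. It suffices to take $r$ and then $v_0$ small.

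**Indistinguishability.** In each coordinate, write the Gaussian noise as a sum of $\ell$ independent Gaussian variables of variance $\omega^2/\ell$. The two Gaussian observations of coordinate $j$ are then functions of the sign $\chi(-1)^{y_j}$ and of two noisy observations of each of the $\ell$ bits in $y_j$.

By Lemma 4.3, we may replace these noisy observations by independent disclosures of the bits, each with probability at most $\varepsilon_1$. Unless all $\ell$ bits are disclosed, $\chi(-1)^{y_j}$ is uniform and independent of the disclosed bits. The two values of $\chi$ therefore give Gaussian observations whose laws are within $N4^{-\ell}\le1/k$ in total variation. Adding the errors from Proposition 2.3 and using (4.12) proves (a).

(b) Put $s=d(p,\mu)$. Let $Y$ be the gradient at $p$ of $L(|p^*X|)$, with $Y=0$ when $p^*X=0$. Let $T$ be the inner product of the averages of $Y$ over the two halves of the sample. Reject if $d(\mu_n,p)>r/2$ or $T>Ks_0^2$.

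By Proposition 2.2, the first condition holds with high probability when $s>r$, and fails with high probability when $s=0$.

Suppose $s\le r$. Dominated convergence of symmetric difference quotients gives $EY=\operatorname{grad}F(p)$, so $s\le|EY|\le3s$. For unit $w$ with $w^*p=0$,
$$E\langle Y,w\rangle^2\le C\big(v/k+|w^*\mu_E|^2\big).$$
By Proposition 2.1, the covariance of $Y$ thus has operator norm at most $C(v/k+s^2)$ and Hilbert–Schmidt norm at most $C(v/\sqrt k+s^2)$. Hence
$$T=|EY|^2+O_P\big(ss_0+s_0^2+s^2/\sqrt n\big).$$
Taking $K$, $C$ and $k_0$ large completes the proof. $\square$

## 5. Examples

**Example 1** (The three classical means). The extrinsic loss $1-r^2$ has $\kappa=0$. The intrinsic loss $\arccos^2r$ has $\kappa=\pi$, and the partial Procrustes loss $2(1-r)$ has $\kappa=2$. Theorems 3.1 and 4.1 give the table of Section 1.

The extrinsic test needs only condition (i). It therefore attains its rate on the very populations for which the other two problems are hard.

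For those two problems, the necessary sample size changes abruptly. Of order $\sqrt k/v$ observations suffice to detect a separation of $Cv/\sqrt k$. At least of order $k/v$ are needed to detect a separation of $cv/\sqrt k$.

**Example 2** (Concentrated data). In the brain scan data of [4], $k=13$ and $n=14$, and the sample extrinsic variations are at most $0.0107$. The variation is defined there as twice the sum of the nonleading eigenvalues. So the empirical distributions satisfy (i) with $v=0.07$, and $nv<1$. For the gorilla skulls, $k=8$, $n\le30$, and $v=0.02$ suffices.

In both examples $n$ is well below $\sqrt k/v$, which is the range in which the intrinsic and extrinsic rates agree. This is consistent with the nearly equal statistics reported in [4]. The comparison is only qualitative, since our theorems require large $k$ and their constants are not explicit.

## References

[1] Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30**.

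[2] Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* **177**.

[3] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**.

[4] Bhattacharya, A. and Bhattacharya, R. (2008). Nonparametric statistics on manifolds with applications to shape spaces. arXiv:0805.3282.

[5] Bhattacharya, R. and Lin, L. (2017). Omnibus CLTs for Fréchet means and nonparametric inference on non-Euclidean spaces. *Proc. Amer. Math. Soc.* **145**.

[6] Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* **33**.

[7] Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* **12**.

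[8] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

[9] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**.

[10] Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47**.

[11] Hotz, T., Le, H. and Wood, A. T. A. (2022). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. arXiv:2210.17191.

[12] Huckemann, S. (2010). On the meaning of mean shape. arXiv:1002.0795.

[13] Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

[14] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

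[15] Kendall, D. G. (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. *Bull. London Math. Soc.* **16**.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

[17] Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* **8**.

[18] Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*. Springer.

[19] Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

[20] Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* **2**.

[21] Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electron. J. Stat.* **13**.

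[22] Tran Van, D., Pal, S., Eltzner, B. and Huckemann, S. F. (2025). Two-sample tests for optimal lifts, manifold stability and reverse labeling reflection shape. arXiv:2503.17879.

[23] Urquhart, A. (1987). Hard examples for resolution. *J. ACM* **34**.
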